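# Social Pressure Is a Lottery over Voting Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the interacting Pólya urn model of Jadbabaie, Makur, Mossel, and Salhab, agents hold fixed inherent opinions and broadcast declared opinions that are distorted by conformity. On a complete graph, the long-run share of declarations for an opinion, which we call the poll, is an explicit function of the number of its supporters. We ask which functions of the inherent opinions the poll can be on other networks. We prove that it is always a lottery over voting rules, i.e., a convex combination of monotone self-dual Boolean functions. Conversely, for any fixed honesty parameter, every such lottery over blocs of like-minded agents can be approximated by an unweighted undirected network. It follows that on every network, the expected poll of a randomly placed minority is at most its true share. With $N$ agents and maximum degree $\Delta$, the poll overstates such a minority by $\epsilon$ with probability at most $\exp(-c\epsilon^4N/\Delta)$, and the order $N/\Delta$ is optimal. Hence, when $\Delta=o(N)$, the raw poll finds the true majority without any knowledge of the network or the honesty parameter.

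## I. Introduction

What people say in public depends both on what they believe and on what they have heard. Jadbabaie, Makur, Mossel, and Salhab [1] modeled this with a network of Pólya urns. Each agent has a hidden *inherent* opinion in $\{0,1\}$. It repeatedly draws a *declared* opinion from the past declarations of its neighbors, giving weight $\gamma>1$ to those that agree with its inherent opinion.

The main statistic in [1] is the long-run fraction $\hat\Psi_\infty$ of all declarations that equal $1$. We call it the *poll*. If the network is complete and a fraction $\Phi$ of the agents have inherent opinion $1$, then [1] shows that

$$\hat\Psi_\infty=\min\left\{1,\ \max\left\{0,\ \frac{(\gamma+1)\Phi-1}{\gamma-1}\right\}\right\}.\tag{1}$$

This can be inverted to estimate $\Phi$ unless the majority is large.

A pollster usually does not know the network, and on other networks the poll depends on who holds which opinion. One therefore wants to know which features of (1) belong to social pressure itself. For example, (1) never overstates a minority. Can some other network systematically favor minorities? If three mutually exclusive positions are debated separately, can each poll at 40%? Both are cases of one question: *Which functions of the inherent opinions can the poll be?*

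We answer it exactly. A network behaves as if it drew a voting rule at random, independently of the inherent opinions, and applied that rule to the inherent opinions. Nothing else is true of all networks. In particular, both examples have a negative answer.

### A. Contributions

1. We prove that the poll, and each agent's limiting declaration frequency, is a lottery over voting rules (Theorem 1). We also prove the converse for every fixed $\gamma$ (Theorem 2). This determines which combinations of polls on logically related issues can occur (Corollary 1).
2. We show that the expected poll of a randomly placed minority never exceeds its true share, on any network (Theorem 3). This is a network-independent form of the "spiral of silence" [4].
3. We bound the effect of changing any set of inherent opinions by the total degree of that set (Lemma 1). This yields a jury theorem for arbitrary graphs, with an error exponent of optimal order (Theorem 4 and Proposition 2).

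### B. Related Literature

The closest works are [1] and two papers of Tang, Adler, Ajorlou, and Jadbabaie. In [2], they show that on general undirected networks the declaration frequencies approach the set of equilibria, and they give a spectral criterion for consensus. In [3], they estimate each inherent opinion consistently from the histories of an agent and its neighbors, which requires the network. These papers do not describe the map from inherent opinions to the limit, and we know of no earlier result relating the poll to $\Phi$ on general graphs.

Aggregation of information has been studied for other dynamics. Golub and Jackson [5] characterize it for linear averaging. For monotone and fair Boolean dynamics, Mossel, Neeman, and Tamuz [6] bound the error polynomially in the size of the smallest symmetry class of agents. Tamuz and Tessler [7] treat majority dynamics on certain bounded-degree graphs of slow growth. Theorem 4 needs no symmetry, growth, or expansion assumption. Vojnovic [8] asks which aggregation rule a network implements under KL-regularized preference dynamics, and obtains a scoring rule.

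The mean dynamics of the model is the haploid migration–selection recursion of population genetics, whose global stability is a classical subject [9], [10]. The proof of Theorem 1 borrows a device from that field: selection can be represented by a geometric number of potential parents [12, Example 2.3], in the spirit of the ancestral selection graph [11]. Voting on trees is used to represent a nonlinear equation in [13]. What we add is that the two opposite directions of selection combine into a single voting rule, in which the inherent opinion is one of the inputs.

The identities for the majority function used in Theorem 2 are classical [14], [15], as is the role of majority-closed sets in social choice [16]. Theorem 3 combines Theorem 1 with the Erdős–Ko–Rado theorem [17]. For a single voting rule, its second part is known; see [6, Sec. 5]. The last step of Theorem 4 is the exponential steepness argument from percolation theory [18, Sec. 2.5].

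### C. Notational Preliminaries

Inequalities between vectors, scalar functions of vectors, $\liminf$, and $\limsup$ are all taken coordinatewise. The constant vectors are $\mathbf 0$ and $\mathbf 1$, and $\mathrm{Maj}$ is the majority of three bits. For $a>0$ and $s\in[0,1]$, let

$$\tau_a(s)\triangleq\frac{as}{1-s+as}.$$

This map multiplies the odds $s/(1-s)$ by $a$. Thus $\tau_a\circ\tau_b=\tau_{ab}$ and $1-\tau_a(s)=\tau_{1/a}(1-s)$. It is strictly increasing, and it is strictly concave when $a>1$.

### D. Outline

Section II defines the model and its limit. Section III characterizes the poll, and Section IV treats randomly placed opinions. Section V lists open problems. All proofs are in the appendices.

## II. Formal Model and Goals

Let $\mathcal G=(V,E)$ be a connected undirected graph on $N\ge2$ agents, with a self-loop at every vertex and no multiple edges. Agent $v$ has neighborhood $\mathcal N_v\ni v$, degree $d_v=|\mathcal N_v|$, and inherent opinion $\phi_v\in\{0,1\}$. Put $\Delta=\max_v d_v$ and $\Phi=\frac1N\sum_v\phi_v$, and fix the honesty parameter $\gamma>1$.

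At each time $n\ge0$, agent $v$ declares $\psi_{v,n}\in\{0,1\}$. Among the past declarations $\{\psi_{u,k}:u\in\mathcal N_v,\ k<n\}$, let $A_{v,n}$ be the number that equal $\phi_v$ and $B_{v,n}$ the number that do not. Given the history $\mathcal F_n$ before time $n$, the agents act independently, with

$$\mathbb P(\psi_{v,n}=\phi_v\mid\mathcal F_n)=\frac{1+\gamma A_{v,n}}{2+\gamma A_{v,n}+B_{v,n}}.\tag{2}$$

This is the model of [1]. To describe its limit, let $\gamma_v=\gamma^{2\phi_v-1}$ and $\Gamma=\operatorname{diag}(\gamma_v)$. For $x\in[0,1]^V$, define

$$(Wx)_v\triangleq\frac1{d_v}\sum_{u\in\mathcal N_v}x_u,\qquad (Tx)_v\triangleq\tau_{\gamma_v}\big((Wx)_v\big).$$

Let $\lambda_0$ and $\lambda_1$ be the spectral radii of $\Gamma W$ and $\Gamma^{-1}W$, respectively.

**Proposition 1 (Limiting Declared Opinions).** *We have $\max(\lambda_0,\lambda_1)>1$. If both numbers exceed $1$, then $T$ has a unique fixed point in $(0,1)^V$, which we call $\beta$. Otherwise, set $\beta=\mathbf 0$ if $\lambda_0\le1$, and $\beta=\mathbf 1$ if $\lambda_1\le1$. Then:*

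1. *$T^kx\to\beta$ for every $x\in(0,1)^V$.*
2. *$\frac1n\sum_{k<n}\psi_{v,k}\to\beta_v$ almost surely for every $v$.*
3. *Suppose that all agents in a set $C$ have inherent opinion $1$, and that each has at least a fraction $\theta>1/\gamma$ of its neighbors in $C$. Then $\beta_v\ge(\gamma-1/\theta)/(\gamma-1)$ on $C$. For opinion $0$, the same bound holds for $1-\beta_v$.*

This proposition is a preliminary, and the consensus criterion in it is due to [2]. Appendix A gives a proof because we need the statement in this form. It shows that the poll is a deterministic function of the inherent opinions:

$$\hat\Psi_\infty(\phi)\triangleq\lim_{n\to\infty}\frac1{nN}\sum_{k<n}\sum_{v\in V}\psi_{v,k}=\frac1N\sum_{v\in V}\beta_v(\phi)\quad a.s.$$

We have two goals:

1. To describe the functions $\phi\mapsto\hat\Psi_\infty(\phi)$ that arise as $\mathcal G$ varies.
2. To determine what the poll says about $\Phi$ when $\mathcal G$ and $\gamma$ are unknown and the opinions are placed at random.

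All our results concern the limit $n\to\infty$. We do not study the rate at which it is approached.

## III. Analysis of Arbitrary Inherent Opinions

**Definition 1 (Voting Rules and Lotteries).** A *voting rule* on a finite set $I$ is a nondecreasing function $F:\{0,1\}^I\to\{0,1\}$ such that $F(\mathbf 1-\xi)=1-F(\xi)$ for all $\xi$. A *lottery* is a convex combination of voting rules.

Examples of voting rules include the dictatorships $\xi\mapsto\xi_i$, weighted majorities without ties, and multi-tier electoral colleges.

**Theorem 1 (Lottery Representation).** *For every $\mathcal G$ and $\gamma>1$, each function $\phi\mapsto\beta_v(\phi)$ is a lottery on $V$. Hence, so is $\phi\mapsto\hat\Psi_\infty(\phi)$.*

Theorem 1 is proved in Appendix B. The idea is that an agent acts as if it consulted a panel of geometric size, and lied exactly when the panel was unanimously against it.

The theorem says more than that the poll is monotone and treats the two opinions symmetrically. Two disjoint coalitions cannot both win under one voting rule. So the polls of any number of disjoint factions sum to at most $1$. Monotonicity and symmetry alone would allow three disjoint factions to poll at $0.4$ each.

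Next, divide the agents into $m$ *blocs*, where all members of bloc $i$ share the inherent opinion $\xi_i$. Identifying variables in a voting rule gives a voting rule, so the poll is a lottery in $\xi$. Our next result shows that it satisfies no further constraint.

**Theorem 2 (Universality).** *Fix $\gamma>1$, a lottery $L$ on $\{1,\dots,m\}$, positive numbers $w_1,\dots,w_m$ with sum $1$, and $\epsilon>0$. There is a graph $\mathcal G$ as in Section II, with $\Delta\le\epsilon N$, and a partition of its agents into blocs $V_1,\dots,V_m$ with $\big||V_i|/N-w_i\big|\le\epsilon$, such that*

$$|\hat\Psi_\infty-L(\xi)|\le\epsilon\qquad\text{for every }\xi\in\{0,1\}^m.$$

Theorem 2 is proved in Appendix C. Thus the closure of the set of attainable polls is exactly the polytope of lotteries. It depends neither on $\gamma$ nor on the sizes of the blocs.

As an application, let the dynamics be run separately for $\ell$ issues on the same graph. Suppose that each agent's vector of inherent opinions lies in a nonempty set $\mathcal X\subseteq\{0,1\}^\ell$, such as the set of logically consistent views. Let $\overline{\mathcal X}$ be the smallest superset of $\mathcal X$ that is closed under coordinatewise $\mathrm{Maj}$.

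**Corollary 1 (Several Issues).** *For each $\gamma>1$, the closure of the set of vectors of $\ell$ polls, over all graphs and all assignments of views from $\mathcal X$, is the convex hull of $\overline{\mathcal X}$.*

The proof is at the end of Appendix C. The set $\overline{\mathcal X}$ consists of the vectors satisfying every clause with at most two literals that holds on $\mathcal X$ [15], [19]. So constraints such as "whoever believes $a$ also believes $b$" survive social pressure, and only their consequences do. For instance, if $\mathcal X=\{110,101,011\}$, then no agent supports all three proposals, yet all three can poll arbitrarily close to $1$.

## IV. Analysis of Randomly Placed Inherent Opinions

By Theorem 2, a tiny but well-placed bloc can dictate the poll. Inference about $\Phi$ therefore requires an assumption on how opinions are placed. We consider two. Under $\mathbb P_p$, the $\phi_v$ are independent $\mathsf{Ber}(p)$ variables. Under *uniform placement*, $\Phi$ is fixed and the set of agents with opinion $1$ is a uniformly random set of size $\Phi N$. By symmetry, we may take $1$ to be the minority opinion.

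**Theorem 3 (Spiral of Silence).** *For every $\mathcal G$, $\gamma>1$, and $v\in V$:*

1. *Under uniform placement with $\Phi\le\frac12$, we have $\mathbb E[\beta_v]\le\Phi$.*
2. *For $p\le\frac12$, we have $\mathbb E_p[\beta_v]\le p$.*

*The same bounds hold for $\hat\Psi_\infty$. On every graph, both bounds are attained in the limit $\gamma\to\infty$.*

Theorem 3 is proved in Appendix D. To turn it into a guarantee for a single population, we must show that a few agents cannot move the poll much. This is not automatic, because a change of opinion propagates through the graph and is amplified along the way. Define

$$c_\gamma\triangleq1+\frac{4\gamma^2\log\gamma}{(\gamma-1)^2}.$$

**Lemma 1 (Bounded Influence).** *Let $\phi\le\phi'$ differ exactly on the set $U$. Then $\beta(\phi)\le\beta(\phi')$ and*

$$\sum_{v\in V}\big(\beta_v(\phi')-\beta_v(\phi)\big)^3\le c_\gamma\sum_{u\in U}d_u.$$

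Lemma 1 is proved in Appendix E. The bound does not involve the size or the geometry of the graph. It remains valid when the change moves the network into or out of consensus.

**Theorem 4 (Learning the Majority).** *For every $\mathcal G$, $\gamma>1$, and $\epsilon>0$:*

1. *If $0<p\le\frac12-\epsilon$, then*
$$\mathbb P_p\big(\hat\Psi_\infty\ge p+\epsilon\big)\le\exp\left(-\frac{\epsilon^4N}{c_\gamma\Delta}\right).$$
2. *Under uniform placement with $\Phi\le\frac12-\epsilon$, the probability that $\hat\Psi_\infty\ge\Phi+\epsilon$ is at most twice this bound.*

Theorem 4 is proved in Appendix F. Suppose that $\Delta=o(N)$ and that $\Phi$ is bounded away from $\frac12$. Then, with probability tending to one, the poll identifies the true majority, and $\Phi$ lies between $\hat\Psi_\infty$ and $\frac12$ up to an $o(1)$ error. The pollster needs neither the graph, nor $\gamma$, nor the identity of any speaker.

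The dependence on $N/\Delta$ cannot be improved.

**Proposition 2 (Optimal Order).** *For every $\gamma>1$, there are $p<\frac12$ and $c<\infty$ with the following property. For all integers $J,D\ge1$, there is a graph with $N=J(D+1)$ and $D+1\le\Delta\le D+3$ on which*

$$\mathbb P_p\big(\hat\Psi_\infty>\tfrac12\big)\ge\exp(-cN/\Delta).$$

Proposition 2 is proved in Appendix G. In particular, no condition on the maximum degree weaker than $\Delta=o(N)$ guarantees that the poll finds the majority.

## V. Conclusion and Future Work

We have shown that the polls produced by social pressure are, up to closure, exactly the lotteries over voting rules. For randomly placed opinions, this makes the error of the poll one-sided: it can hide a minority, but on graphs with $\Delta=o(N)$ it is very unlikely to inflate one.

Three questions remain open. First, our construction uses very unequal degrees, and we do not know which lotteries arise from regular graphs. Second, Theorem 3 bounds the expected poll from above only. Is $\mathbb E_p[\hat\Psi_\infty]\ge((\gamma+1)p-1)/(\gamma-1)$ for $p\le\frac12$ on every regular graph? If so, the complete graph would be asymptotically the most oppressive regular network. Third, we do not know the optimal power of $\epsilon$ in Theorem 4.

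## Appendix A: Proof of Proposition 1

In Lemma 2 and in Part 1 below, the $\gamma_v$ may be any positive numbers that are not all equal to $1$. Appendix E uses this generality.

The map $T$ is continuous and order-preserving. Call $x$ a *subsolution* if $x\le Tx$, and a *supersolution* if $x\ge Tx$. The substitution $x\mapsto\mathbf 1-x$, $\gamma_v\mapsto1/\gamma_v$ exchanges these two notions and exchanges $\lambda_0$ with $\lambda_1$. We refer to it as *symmetry*.

**Lemma 2 (Comparison).**

1. *Every supersolution $y\ne\mathbf 0$ has positive entries, every subsolution $x\ne\mathbf 1$ has entries below $1$, and any such pair satisfies $x\le y$.*
2. *If $\lambda_0>1$ and $r$ is a positive Perron vector of $\Gamma W$, then there is $\eta>0$ such that $T(\epsilon r)\ge(1+\eta)\epsilon r$ for all small $\epsilon>0$. If $\lambda_0\le1$, the only subsolutions are $\mathbf 0$ and $\mathbf 1$.*
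3. *$\max(\lambda_0,\lambda_1)>1$.*
4. *Let $y\le x$, where $y$ is a supersolution and $x$ is a subsolution. Suppose that $y\ne\mathbf 0$ if $\lambda_0>1$, and that $x\ne\mathbf 1$ if $\lambda_1>1$. Then $x=y=\beta$.*

*Proof.* (1) If $y_v=0$, then $y$ vanishes on $\mathcal N_v$, so $y=\mathbf 0$ by connectivity. The claim for $x$ follows by symmetry. Hence there is a least $a\ge1$ with $x\le\tau_a(y)$.

Suppose that $a>1$. Then $Z=\{v:x_v=\tau_a(y_v)\}$ is nonempty, and $0<y_v<1$ on $Z$. For $v\in Z$, concavity of $\tau_a$ gives

$$x_v\le(Tx)_v\le\big(T\tau_a(y)\big)_v\le\tau_a\big((Ty)_v\big)\le\tau_a(y_v)=x_v.$$

Equality in the second step gives $\mathcal N_v\subseteq Z$. Equality in the third shows that $y$ is constant on $\mathcal N_v$. Equality in the fourth then reads $\tau_{\gamma_v}(y_v)=y_v$, so $\gamma_v=1$. By connectivity, all $\gamma_v$ equal $1$, a contradiction.

(2) The first claim holds because $T(\epsilon r)/\epsilon\to\lambda_0r$ as $\epsilon\to0$. For the second, let $x\ne\mathbf 0,\mathbf 1$ be a subsolution, and put $o=\omega(x)$, where $\omega(s)=s/(1-s)$. Since $\omega$ is strictly convex,

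$$o_v\le\gamma_v\,\omega\big((Wx)_v\big)\le(\Gamma Wo)_v.$$

Pair this with a positive left Perron vector of $\Gamma W$. If $\lambda_0\le1$, all these inequalities must be equalities. Then $x$ is constant and all $\gamma_v$ equal $1$, a contradiction.

(3) Let $r$ and $r'$ be positive Perron vectors of $\Gamma W$ and $\Gamma^{-1}W$, and suppose that $\lambda_0,\lambda_1\le1$. By the Cauchy–Schwarz inequality,

$$r_vr'_v\ge\lambda_0\lambda_1r_vr'_v=(Wr)_v(Wr')_v\ge\big(W\sqrt{rr'}\big)_v^2.$$

By the minimum principle, $rr'$ is constant, so equality holds throughout. Hence $\lambda_0=1$ and $r/r'$ is constant. Thus $r$ is constant and all $\gamma_v$ equal $1$, a contradiction.

(4) If $\lambda_0\le1$, then $\lambda_1>1$, so $x\ne\mathbf 1$. By (2), $x=y=\mathbf 0$. The case $\lambda_1\le1$ is symmetric. If both exceed $1$, then (1) shows that $x=y$ is a fixed point in $(0,1)^V$, and that there is no other. ∎

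**Part 1:** For $x^0\in(0,1)^V$, the vector $y=\liminf T^kx^0$ is a supersolution and $x=\limsup T^kx^0$ is a subsolution. If $\lambda_0>1$, then $x^0\ge\epsilon r$ for some small $\epsilon>0$. Lemma 2(2) then gives $T^kx^0\ge\epsilon r$ for all $k$, so $y\ne\mathbf 0$. By symmetry, $x\ne\mathbf 1$ if $\lambda_1>1$. Lemma 2(4) now proves Part 1, including the existence of $\beta$.

**Part 2:** Define

$$S_{v,n}=1+\sum_{k<n}\psi_{v,k},\qquad X_{v,n}=\frac{S_{v,n}}{n+2},\qquad q_{v,n}=\mathbb P(\psi_{v,n}=1\mid\mathcal F_n).$$

By (2), each opinion has conditional probability at least $1/(2+\gamma d_vn)$. By the conditional Borel–Cantelli lemma, every agent almost surely declares both opinions infinitely often. So $A_{v,n},B_{v,n}\to\infty$.

The odds of a truthful declaration are $(1+\gamma A_{v,n})/(1+B_{v,n})$. The corresponding odds for a $\mathsf{Ber}((TX_n)_v)$ declaration are $\gamma(d_v+A_{v,n})/(d_v+B_{v,n})$. Their ratio tends to $1$, so

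$$q_{v,n}/(TX_n)_v\to1\quad a.s.\tag{3}$$

The strong law for martingales with bounded increments now gives $X_n-\frac1n\sum_{k<n}TX_k\to\mathbf 0$. Hence $\liminf X_n$ is a supersolution and $\limsup X_n$ is a subsolution. By Lemma 2(4) and symmetry, it remains to show that $\liminf X_n\ne\mathbf 0$ when $\lambda_0>1$.

The martingale $\sum_{k<n}(\psi_{v,k}-q_{v,k})/S_{v,k}$ converges almost surely, because its second moment is at most $\mathbb E\sum_k\psi_{v,k}/S_{v,k}^2\le\sum_{j\ge1}j^{-2}$. Moreover, $\sum_{k<n}\psi_{v,k}/S_{v,k}=\sum_{1\le j<S_{v,n}}1/j$. Therefore,

$$\log X_{v,n}=\sum_{j<n}\frac1{j+2}\left(\frac{q_{v,j}}{X_{v,j}}-1\right)+R_{v,n},\tag{4}$$

where $R_{v,n}$ converges almost surely.

Take $r$ and $\eta$ from Lemma 2(2), and choose $\delta>0$ with $e^{3\delta}\le1+\eta$. On almost every sample path, there is $n_0\ge1/\delta$ such that, for all $v$ and all $k,n\ge n_0$,

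$$|R_{v,n}-R_{v,k}|\le\delta,\qquad q_{v,n}\ge e^{-\delta}(TX_n)_v.$$

Choose $\epsilon>0$ so small that Lemma 2(2) applies and $X_{n_0}\ge e^{2\delta}\epsilon r$. We claim that $X_n\ge\epsilon r$ for all $n\ge n_0$.

Suppose that this first fails at time $n$, in coordinate $v$. Let $k\in[n_0,n)$ be the last time at which $X_{v,k}\ge e^{2\delta}\epsilon r_v$. For $k<j<n$, we have

$$q_{v,j}\ge e^{-\delta}(1+\eta)\epsilon r_v\ge e^{2\delta}\epsilon r_v>X_{v,j}.$$

So these terms of (4) are positive, while the term $j=k$ is at least $-\delta$. Hence $\log X_{v,n}\ge\log X_{v,k}-2\delta\ge\log(\epsilon r_v)$, a contradiction.

**Part 3:** Let $\mathbf 1_C$ be the indicator vector of $C$. Since $\Gamma W\mathbf 1_C\ge\gamma\theta\mathbf 1_C$, we have $\lambda_0>1$, so $\beta$ has positive entries. The number $s=\min_{v\in C}\beta_v>0$ satisfies $s\ge\tau_\gamma(\theta s)$, which rearranges to the stated bound. The case of opinion $0$ is symmetric. ∎

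## Appendix B: Proof of Theorem 1

The lotteries on $V$ form a compact convex set. We first show that if $L$ is a lottery and $v\in V$, then

$$\phi\mapsto\tau_{\gamma^{2\phi_v-1}}\big(L(\phi)\big)\tag{5}$$

is also a lottery.

Let $F_1,F_2,\dots$ be independent random voting rules with $\mathbb E[F_j]=L$. Let $K$ be independent of them, with $\mathbb P(K=k)=\gamma^{-1}(1-\gamma^{-1})^{k-1}$ for $k\ge1$. Summing the geometric series gives $\mathbb E[s^K]=\tau_{1/\gamma}(s)$. Define

$$F(\phi)=\begin{cases}\max_{j\le K}F_j(\phi),&\phi_v=1,\\[2pt] \min_{j\le K}F_j(\phi),&\phi_v=0.\end{cases}$$

The function $F$ is nondecreasing, since each $F_j$ is and since the minimum is at most the maximum. Replacing $\phi$ by $\mathbf 1-\phi$ complements every $F_j(\phi)$ and exchanges the two cases, so $F(\mathbf 1-\phi)=1-F(\phi)$. Thus every realization of $F$ is a voting rule.

If $\phi_v=0$, then $\mathbb E[F(\phi)]=\mathbb E[L(\phi)^K]=\tau_{1/\gamma}(L(\phi))$. If $\phi_v=1$, then $\mathbb E[F(\phi)]=1-\tau_{1/\gamma}(1-L(\phi))=\tau_\gamma(L(\phi))$. So (5) equals $\mathbb E[F]$ and is a lottery.

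Now set $x^0_v(\phi)=\Phi$ for all $v$. This is a lottery over dictatorships. Let $x^{k+1}(\phi)=Tx^k(\phi)$, where $T$ is the map associated with $\phi$. By convexity and (5), every $x^k_v$ is a lottery.

For nonconstant $\phi$, Proposition 1 gives $x^k(\phi)\to\beta(\phi)$. For $\phi=\mathbf 0$, we have $\lambda_0=1/\gamma$, so $x^k=\mathbf 0=\beta$. The case $\phi=\mathbf 1$ is symmetric. Hence $\beta_v$ is a limit of lotteries, and therefore a lottery. ∎

## Appendix C: Proof of Theorem 2 and Corollary 1

**Step 1: Voting rules from majorities.** Let $\mathcal D$ be the smallest class of Boolean functions of $\xi\in\{0,1\}^m$ that contains the dictatorships and is closed under $(g,g')\mapsto\mathrm{Maj}(\xi_i,g,g')$ for every $i$. We show that $\mathcal D$ contains every voting rule.

First, $\mathcal D$ is closed under $\mathrm{Maj}$. This follows by induction on the construction of the first argument, using the identity

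$$\mathrm{Maj}\big(\mathrm{Maj}(\xi_i,a,b),g,g'\big)=\mathrm{Maj}\big(\xi_i,\mathrm{Maj}(a,g,g'),\mathrm{Maj}(b,g,g')\big).$$

Indeed, both sides equal $g$ when $g=g'$, and both equal $\mathrm{Maj}(\xi_i,a,b)$ otherwise.

Second, a voting rule that depends on at most two variables is a dictatorship. If $F$ depends on at least three, say $\xi_1,\xi_2,\xi_3$, then

$$F(\xi)=\mathrm{Maj}\big(F(\xi_1,\xi_1,\xi_3,\dots),\,F(\xi_1,\xi_2,\xi_2,\dots),\,F(\xi_3,\xi_2,\xi_3,\dots)\big).\tag{6}$$

To see this, note that $\xi_1-\xi_2$, $\xi_2-\xi_3$, and $\xi_3-\xi_1$ either all vanish or form a permutation of $-1,0,1$. So among the three modified vectors, one equals $\xi$, another is at least $\xi$, and the third is at most $\xi$. The three functions in (6) are voting rules that depend on fewer variables. By induction, $F\in\mathcal D$.

**Step 2: Approximation by formulas.** Write $t_i=\tau_{\gamma^{2\xi_i-1}}$. A *formula* is a complete binary tree whose nodes have labels in $\{1,\dots,m\}$. A leaf labeled $i$ has value $\xi_i$. An internal node labeled $i$, whose children have values $g$ and $g'$, has value $t_i((g+g')/2)$. Since $t_i(\xi_i)=\xi_i$, we can increase the depth of a formula without changing its root value, by giving each leaf two children with its own label.

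Let $\mathcal C$ be the closure of the set of root values, viewed as functions of $\xi$. It contains the dictatorships and is closed under $(g,g')\mapsto t_i((g+g')/2)$. Taking $g=g'$ shows that it is closed under $t_i$. For Boolean $g$ and $g'$, the iterates of $t_i$ satisfy

$$t_i^k\big((g+g')/2\big)\to\mathrm{Maj}(\xi_i,g,g')\qquad\text{as }k\to\infty.$$

Thus $\mathcal D\subseteq\mathcal C$, and every voting rule lies in $\mathcal C$.

**Step 3: The graph.** Write $L=\sum_j\alpha_jF_j$ as a finite convex combination of voting rules, and fix $\eta>0$. For each $j$, choose a formula whose root value is within $\eta$ of $F_j$ for all $\xi$. We may assume that all these formulas have the same depth $H\ge1$. Put $D=\lceil2\gamma\rceil$. For a large integer $M$, build the following graph.

- Replace each node $z$ of height $h$ by a class $C_z$ of $M^{2H+1-h}$ agents, where leaves have height $0$. These agents belong to the bloc given by the label of $z$.
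- Make each leaf class a clique. Join every other class completely to the classes of its two children.
- For each $i$ and $j$, add $\lfloor\alpha_jw_iM^{2H+2}\rfloor$ *followers* in bloc $i$, each joined to $D$ agents of the $j$th root class. Distribute these edges evenly, so that each root agent receives $O(M^{H+1})$ of them.
- Join consecutive root classes by one edge, and add all self-loops.

The graph is connected. As $M\to\infty$, the followers make up all but an $O(1/M)$ fraction of the agents. Hence $N\sim M^{2H+2}$ and $|V_i|/N\to w_i$. Also, $\Delta=O(M^{2H+1})=o(N)$.

**Step 4: The limit.** Fix $\xi$ and let $M\to\infty$. We claim that $\beta_v$ tends to the value of $z$, uniformly over $v\in C_z$.

An agent in a leaf class has a fraction $M/(M+1)$ of its neighbors in its own class. So the claim for leaves follows from Part 3 of Proposition 1. An agent at height $h\ge1$ has $M^{2H+2-h}$ neighbors in each child class and $O(M^{2H+1-h})$ other neighbors. The claim therefore follows by induction on $h$ from $\beta=T\beta$.

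Let $v$ be a follower of the $j$th root class, and suppose that $F_j(\xi)=0$. Since $\tau_{\gamma_v}(s)\le\gamma s$,

$$\beta_v\le\frac{\gamma}{D+1}\,\beta_v+\gamma\eta+o(1),$$

so $\beta_v\le2\gamma\eta+o(1)$. Symmetrically, $1-\beta_v\le2\gamma\eta+o(1)$ if $F_j(\xi)=1$. Averaging over the agents gives $|\hat\Psi_\infty-L(\xi)|\le2\gamma\eta+o(1)$. There are finitely many $\xi$, so taking $\eta$ small and then $M$ large proves Theorem 2. ∎

**Proof of Corollary 1:** By (6), the voting rules are exactly the functions obtained from dictatorships by repeated use of $\mathrm{Maj}$. Hence $\overline{\mathcal X}$ is exactly the set of vectors obtained by applying a voting rule coordinatewise to a list of elements of $\mathcal X$. By Theorem 1, the same lottery applies to every issue, so the vector of polls lies in the convex hull of $\overline{\mathcal X}$. Conversely, Theorem 2, with one bloc for each element of $\mathcal X$, approximates every point of that convex hull. ∎

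## Appendix D: Proof of Theorem 3

**Part 1:** The Erdős–Ko–Rado theorem [17] states that for $1\le k\le N/2$, a pairwise intersecting family of $k$-subsets of an $N$-set has at most $\binom{N-1}{k-1}=\frac kN\binom Nk$ members.

The winning coalitions of a voting rule intersect pairwise. Otherwise, by monotonicity, some coalition and its complement would both win. The empty coalition loses. So a uniformly random set of size $k\le N/2$ wins with probability at most $k/N$. Averaging over the lottery in Theorem 1 proves Part 1.

**Part 2:** Let $e_k$ be the mean of $\beta_v$ over the vectors $\phi$ with $k$ ones, minus $k/N$. Part 1 gives $e_k\le0$ for $k\le N/2$, and self-duality gives $e_{N-k}=-e_k$. Therefore, for $p\le\frac12$,

$$\mathbb E_p[\beta_v]-p=\sum_{k<N/2}\binom Nk e_k\Big(p^k(1-p)^{N-k}-p^{N-k}(1-p)^k\Big)\le0.$$

Finally, apply Part 3 of Proposition 1 with $C=\{v\}$ and $\theta=1/d_v$. It shows that $\beta_v\to\phi_v$ as $\gamma\to\infty$, which proves the last claim. ∎

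## Appendix E: Proof of Lemma 1

Monotonicity follows from Theorem 1. Define

$$\Lambda(s)=30\int_0^s z^2(1-z)^2\,dz,$$

so that $\Lambda(1)=1$. Let $0\le s\le s'\le1$ and $z=s+\theta(s'-s)$, with $\theta\in[0,1]$. Expanding the product gives $z(1-z)\ge\theta(1-\theta)(s'-s)$. Hence

$$\Lambda(s')-\Lambda(s)\ge(s'-s)^3.$$

By telescoping over $U$, it suffices to show that changing one opinion $\phi_u$ from $0$ to $1$ increases $\sum_v\Lambda(\beta_v)$ by at most $c_\gamma d_u$.

Set $\gamma_u=e^t$ for $|t|\le\log\gamma$, and keep the other $\gamma_v$ fixed. Since $N\ge2$, Appendix A defines $\beta(t)$ for all these $t$.

**Step 1: Continuity.** Let $t_k\to t$ and suppose that $\beta(t_k)\to x$. Then $x$ is a fixed point of $T$ at parameter $t$. If $\lambda_0(t)>1$, then $\lambda_0(t_k)>1$ for large $k$, so $\beta(t_k)\ne\mathbf 0$. By Lemma 2(2), some fixed small positive vector $\epsilon r$ is a subsolution at $t_k$ for all large $k$. Lemma 2(1) gives $\beta(t_k)\ge\epsilon r$, so $x\ne\mathbf 0$. Symmetrically, $x\ne\mathbf 1$ if $\lambda_1(t)>1$. By Lemma 2(4), $x=\beta(t)$. Thus $\beta(\cdot)$ is continuous.

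The function $\lambda_0(t)$ is nondecreasing and $\lambda_1(t)$ is nonincreasing. So $\beta(t)$ equals $\mathbf 0$ on an initial interval and $\mathbf 1$ on a final interval, and it lies in $(0,1)^V$ on the interval $I$ between them. Any of the three intervals may be empty. By continuity, it suffices to bound the derivative on the interior of $I$.

**Step 2: A conservation identity.** On $I$, put $\mu=W\beta$ and

$$g_v=\beta_v(1-\beta_v),\qquad \bar g_v=\mu_v(1-\mu_v),\qquad \sigma_v^2=\frac1{d_v}\sum_{z\in\mathcal N_v}(\beta_z-\mu_v)^2.$$

Then $(Wg)_v=\bar g_v-\sigma_v^2$. Inverting $\beta_v=\tau_{\gamma_v}(\mu_v)$ gives

$$\beta_v-\mu_v=\frac{(\gamma_v-1)\,g_v}{\beta_v+\gamma_v(1-\beta_v)}.$$

Since $v\in\mathcal N_v$, it follows that for $v\ne u$,

$$d_v\sigma_v^2\ge(\beta_v-\mu_v)^2\ge\left(\frac{\gamma-1}{\gamma}\right)^2g_v^2>0.\tag{7}$$

The Jacobian of $T$ at $\beta$ is the irreducible nonnegative matrix $Q=\operatorname{diag}(g_v/\bar g_v)\,W$. We have $(Qg)_v=g_v(1-\sigma_v^2/\bar g_v)\le g_v$, with strict inequality for $v\ne u$. So $Q$ has spectral radius below $1$. By the implicit function theorem, $\beta(t)$ is continuously differentiable, and

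$$\dot\beta_v=\frac{g_v}{\bar g_v}(W\dot\beta)_v+g_u\,\mathbb 1\{v=u\}.\tag{8}$$

Since $(\mathrm{Id}-Q)^{-1}$ is nonnegative, $\dot\beta\ge\mathbf 0$.

Multiply (8) by $d_v\bar g_v$ and sum over $v$. The graph is undirected, so $\sum_vd_vg_v(W\dot\beta)_v=\sum_vd_v(Wg)_v\dot\beta_v$. We obtain

$$\sum_{v\in V}d_v\sigma_v^2\,\dot\beta_v=d_ug_u\bar g_u\le\frac{d_u}{16}.\tag{9}$$

**Step 3: Integration.** By (7) and (9),

$$\frac{d}{dt}\sum_{v\ne u}\Lambda(\beta_v)=30\sum_{v\ne u}g_v^2\dot\beta_v\le\frac{15\gamma^2}{8(\gamma-1)^2}\,d_u.$$

The interval $I$ has length at most $2\log\gamma$, and $\Lambda(\beta_u)$ increases by at most $1$. So the total increase is at most

$$1+\frac{15\gamma^2\log\gamma}{4(\gamma-1)^2}\,d_u\le c_\gamma d_u.\qquad∎$$

## Appendix F: Proof of Theorem 4

**Part 1:** Put $a=p+\epsilon\le\frac12$ and $\mathcal A=\{\phi:\hat\Psi_\infty(\phi)\ge a\}$. This set is increasing and contains $\mathbf 1$. Let $Y(\phi)$ be the least number of zeros of $\phi$ that must be changed to ones in order to enter $\mathcal A$. By Lemma 1 and Jensen's inequality,

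$$\big(a-\hat\Psi_\infty(\phi)\big)_+^3\le\frac{c_\gamma\Delta}{N}\,Y(\phi).$$

For $s\in[p,a]$, Theorem 3 and a second use of Jensen's inequality give

$$\mathbb E_s[Y]\ge\frac{N}{c_\gamma\Delta}(a-s)^3.\tag{10}$$

Let $|\phi|=\sum_v\phi_v$. Changing one zero to a one lowers $Y$ by at most $1$, so $|\phi|+Y(\phi)$ is nondecreasing. By Harris's inequality [20], nondecreasing functions are nonnegatively correlated under a product measure. Since $Y=0$ on $\mathcal A$,

$$s(1-s)\frac{d}{ds}\mathbb P_s(\mathcal A)=\operatorname{Cov}_s(|\phi|,\mathbb 1_{\mathcal A})\ge-\operatorname{Cov}_s(Y,\mathbb 1_{\mathcal A})=\mathbb E_s[Y]\,\mathbb P_s(\mathcal A).$$

Using (10) and $s(1-s)\le\frac14$, we get

$$\frac{d}{ds}\log\mathbb P_s(\mathcal A)\ge\frac{4N}{c_\gamma\Delta}(a-s)^3.$$

Integrating from $p$ to $a$ and using $\mathbb P_a(\mathcal A)\le1$ proves Part 1.

**Part 2:** The case $\Phi=0$ is trivial. Otherwise, take $p=\Phi$, and let $\pi_k$ be the probability of $\mathcal A$ under uniform placement of $k$ ones. Since $\mathcal A$ is increasing, $\pi_k$ is nondecreasing in $k$. If the mean of a binomial distribution is an integer, then it is also a median [21]. Hence $\mathbb P_p(\mathcal A)\ge\pi_{\Phi N}/2$, and Part 1 applies. ∎

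## Appendix G: Proof of Proposition 2

Take a path of $J$ hubs, attach $D$ leaves to each hub, and add all self-loops. Put $x=\tau_\gamma(\frac12)>\frac12$. By the intermediate value theorem, there is $y\in(\frac12,1)$ with $y=\tau_\gamma((\frac12+y)/2)$. By symmetry, $1-y=\tau_{1/\gamma}((\frac12+1-y)/2)$.

Since $x>\frac12$, there is $\eta>0$ such that $y_1=y+\eta$ and $y_0=1-y+\eta$ lie in $(0,1)$ and satisfy

$$y_1\le\tau_\gamma\left(\frac{x+y_1}2\right),\qquad y_0\le\tau_{1/\gamma}\left(\frac{x+y_0}2\right).\tag{11}$$

As $y_0+y_1>1$, we can fix $p\in(0,\frac12)$ with $py_1+(1-p)y_0>\frac12$. These choices depend only on $\gamma$.

Consider the event that every hub has opinion $1$ and has at least $pD$ leaves with opinion $1$. Its probability is at least $(p\kappa)^J$, where

$$\kappa=\inf_{D\ge1}\mathbb P\big(\mathsf{bin}(D,p)\ge pD\big).$$

The central limit theorem shows that $\kappa>0$.

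On this event, let $z$ equal $x$ at each hub and $y_{\phi_v}$ at each leaf $v$. The leaves of each hub have average value above $\frac12$. So $(Wz)_v>\frac12$ and $(Tz)_v>x$ at every hub $v$. Together with (11), this gives $z\le Tz$. By Proposition 1, $T^kz$ increases to $\beta$. Hence $\hat\Psi_\infty\ge\frac1N\sum_vz_v>\frac12$. Finally, $J=N/(D+1)\le2N/\Delta$, so we may take $c=2\log(1/(p\kappa))$. ∎
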